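# Worst-Case Optimal Subsets of Raw Measurements for Gaussian Process Prediction with the Radial Basis Kernel

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how many of n noisy measurements must be kept so that ordinary Gaussian process regression on the kept measurements reproduces the full predicted mean within ε everywhere. Measurements may be selected by their values, but they may not be weighted or altered. We consider the radial basis kernel with fixed dimension d and fixed noise level, and data drawn from the model. Suppose that the locations occupy at most V ≤ n^{1−ϑ} cubes whose side is the length scale, where ϑ > 0 is fixed, and that L = log(n/ε) is at most a small power of n. We first show that, for every such set of locations, O(√(nV/log n) (L/log L)^{d/2}) measurements suffice with probability tending to one. No condition is placed on the correlation between kept and discarded measurements. We then show that, for ε ≤ n^{−ϑ}, this size is optimal up to a constant factor in the worst case over locations. In contrast, a rule that sees only the locations cannot discard a single measurement when ε = o(1/n).**

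## I. Introduction

A sensing agent with limited memory must eventually discard measurements. If it models the field by a Gaussian process [2], the simplest policy is to keep a subset of the raw measurements and apply the usual prediction formula to it. Oh, Xu, and Choi [1] advocated this policy, since raw measurements can be passed between agents without processing.

Their main result [1, Theorem 2] concerns the radial basis kernel and one prediction location. It bounds the difference between the subset predictor and the full predictor by $\epsilon$, with a prescribed probability, under two kinds of hypotheses. The covariance between kept and discarded measurements must satisfy three smallness conditions, and every discarded measurement must be far from the prediction location. The required distance tends to infinity as $\epsilon\to0$. The theorem does not bound the size of the subset and, as noted in [1], does not apply directly to prediction over a whole region. Truncation of old observations was studied further in [3].

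Later work on compressing regression data is of two types.

The first type allows processed or weighted data. Polylogarithmically many inducing variables suffice for the radial basis kernel [4], and in linear regression twice as many weighted examples as dimensions attain the optimal loss [5]. These results do not apply to the unweighted predictor of [1].

The second type uses unweighted subsets chosen with the help of the measured values, and is the closest to this paper. Supervised kernel thinning [6] selects about $\sqrt n$ points and retunes the regularization. Its guarantees are at the scale of the statistical error, about $n^{-1/2}$ for kernels of finite rank. Ma et al. [7] proved that a selected subset can match a scalar Gaussian mean far more accurately than this, and they treated ridge regression experimentally. See [8], [9] for recent work on selection by values. We know of no earlier result that gives the size of an unweighted subset needed to reproduce an entire Gaussian process predictor far below its statistical error.

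This paper finds that size. Put $L=\log(n/\epsilon)$ and $N=V(L/\log L)^d$, where $V$ bounds the number of occupied cubes. Under the growth conditions (2) below, we prove the following.

- For every set of locations, with high probability, $O(\sqrt{nN/\log n})$ measurements give error less than $\epsilon$ at all points of $\mathbb R^d$ (Theorem 1). This is the conclusion of [1, Theorem 2], made uniform in the prediction location and freed of the covariance and distance hypotheses.
- If $\epsilon\le n^{-\vartheta}$, there are locations for which every successful subset has size $\Omega(\sqrt{nN/\log n})$, with high probability (Theorem 2).
- A subset chosen from the locations alone, as by a distance criterion, must contain every measurement when $\epsilon=o(1/n)$ (Theorem 3).

For example, on a fixed interval and for any fixed $A>0$, the worst-case number of measurements needed for error $n^{-A}$ is $\Theta(\sqrt{n/\log\log n})$.

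The selection method solves a linear program and repairs its fractional coordinates with random subset sums. This plan comes from the analysis of random integer programs by Dyer and Frieze [10] and Borst et al. [11]. Here the columns of the program are dependent, and their directions are fixed by arbitrary locations.

## II. Gaussian Process Approximation Using Raw Measurements

### A. Gaussian Processes

Let $z$ be a zero-mean Gaussian process on $\mathbb R^d$ with covariance $\sigma_f^2\exp(-\|X-X'\|^2/2\sigma_l^2)$. At deterministic locations $X_1,\dots,X_n$, not necessarily distinct, we observe $y_i=z(X_i)+w_i$ with independent $\mathcal N(0,\sigma_w^2)$ noise. We measure distances in units of $\sigma_l$ and values in units of $\sigma_f$. The kernel is then $\mathcal K(X,X')=e^{-\|X-X'\|^2/2}$, and the noise level is $\sigma=\sigma_w/\sigma_f>0$.

Let $Y=(y_i)$ and $\Sigma=[\mathcal K(X_i,X_j)]$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K$, and put $K_i=\mathcal K(X_i,\cdot)$. The predictor based on $S\subseteq\{1,\dots,n\}$ is

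$$\hat z_S=\sum_{i\in S}\alpha^S_iK_i,\qquad \alpha^S=(\Sigma_S+\sigma^2I)^{-1}Y_S, \tag{1}$$

where $\Sigma_S$ is the principal submatrix on $S$. We write $\hat z$ and $\alpha$ when all measurements are used. Every $f\in\mathcal H$ satisfies $\|f\|_\infty:=\sup_{X\in\mathbb R^d}|f(X)|\le\|f\|_{\mathcal H}$.

A *cube* is an integer translate of $[0,1)^d$. We assume that the locations lie in at most $V$ cubes. Fix $\vartheta\in(0,1)$. For $0<\epsilon<1$, put

$$L=\log(n/\epsilon),\qquad N=V(L/\log L)^d,\qquad u=n^{\vartheta/5}.$$

Except in Theorem 3, we assume

$$V\le n^{1-\vartheta},\qquad L^{5d+3}\le u. \tag{2}$$

The second condition allows errors as small as $\exp(-n^{c})$ for some $c>0$. The positive constants $C,c$ may change from line to line and depend only on $d,\sigma,\vartheta$. Throughout, $n$ exceeds a threshold that depends only on these three parameters.

### B. Approximation Using a Subset

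Define the normalized residuals $r_i=(y_i-\hat z(X_i))/\sigma$. Since $r=\sigma\alpha$,

$$r\sim\mathcal N\big(0,(I+\Sigma/\sigma^2)^{-1}\big). \tag{3}$$

The first lemma follows from the normal equations, which are also the starting point of [7].

*Lemma 1:* If $T$ is the complement of $S$, then

$$\|\hat z-\hat z_S\|_{\mathcal H}\le\sigma^{-1}\Big\|\sum_{i\in T}r_iK_i\Big\|_{\mathcal H}.$$

*Proof:* The operator $C_Sf=\sum_{i\in S}f(X_i)K_i$ is positive semidefinite on $\mathcal H$. By (1), $(\sigma^2+C_S)\hat z_S=\sum_{i\in S}y_iK_i$. Subtracting this from the same equation for $\hat z$ gives $(\sigma^2+C_S)(\hat z-\hat z_S)=\sigma\sum_{i\in T}r_iK_i$. The inverse of $\sigma^2+C_S$ has norm at most $\sigma^{-2}$. ■

It therefore suffices that the contributions of the discarded residuals cancel. We next make this a finite-dimensional requirement.

For any $X_0$, the functions

$$e_\kappa(X)=e^{-\|X-X_0\|^2/2}(X-X_0)^\kappa/\sqrt{\kappa!},\qquad \kappa\in\mathbb N_0^d,$$

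form an orthonormal basis of $\mathcal H$ [15]. Let $\Pi$ be the orthogonal projection onto the span of those with $|\kappa|<p$. Its rank is at most $p^d$. With $t=\|X_i-X_0\|^2$,

$$\|K_i-\Pi K_i\|_{\mathcal H}^2=e^{-t}\sum_{j\ge p}\frac{t^j}{j!}\le\frac{t^p}{p!}. \tag{4}$$

Put $\lambda=e^{-6L}$. We use (4) at two scales.

*Cubes:* Let $p$ be the least integer with $d^p/p!\le\lambda$, and put $D=p^d$. Then $p\le CL/\log L$, so $D\le L^d$ and $VD\le CN$. For a cube $Q$, let $\Pi_Q$ be the projection of order $p$ centered at its lower corner.

*Cells:* Divide each cube into $\lfloor u^{1/d}\rfloor^d\le u$ equal subcubes, called cells. Their squared diameter is at most $u^{-1/d}$. Put $p'=\lceil6dL/\log u\rceil$ and $k=(p')^d\le L^d$. For a cell $E$, let $\Pi_E$ be the projection of order $p'$ centered at its lower corner.

The ranks of $\Pi_Q$ and $\Pi_E$ are at most $D$ and $k$. For $X_i\in E\subseteq Q$, (4) gives

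$$\|K_i-\Pi_QK_i\|_{\mathcal H}\le\sqrt\lambda,\qquad \|K_i-\Pi_EK_i\|_{\mathcal H}\le\sqrt\lambda. \tag{5}$$

The next lemma lets us treat the residuals in a cube as independent.

*Lemma 2:* There is $0\le\gamma\le CDL$ with the following property. If an event $\mathcal E$ depends only on the residuals in one cube, then $\mathbb P(\mathcal E)\le e^\gamma\,\mathbb P_0(\mathcal E)$, where under $\mathbb P_0$ these residuals are independent standard Gaussians.

*Proof:* Let $\Sigma_Q$ be the kernel matrix of the cube, and let $R$ be the covariance of its residuals. By (3) and the Schur complement formula, $(I+\Sigma_Q/\sigma^2)^{-1}\preceq R\preceq I$. The density ratio is therefore at most $\det(I+\Sigma_Q/\sigma^2)^{1/2}$.

By (5), $\Sigma_Q$ is a sum of two positive semidefinite matrices. One has rank at most $D$ and norm at most $n$, and the other has trace at most $n\lambda\le1$. Hence

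$$\log\det(I+\Sigma_Q/\sigma^2)\le D\log(1+n/\sigma^2)+\sigma^{-2}\le CDL.\qquad\blacksquare$$

## III. Measurement Selection Using Residuals

### A. Fractional Selection

Let $\phi_i\in\mathbb R^D$, $i\in U$, be fixed vectors, with $|U|\le n$. If a fraction $t_i$ of each measurement could be kept, Lemma 1 would lead to the linear program

$$\text{minimize }\sum_{i\in U}t_i\quad\text{subject to}\quad\sum_{i\in U}(1-t_i)r_i\phi_i=0,\quad0\le t_i\le1. \tag{6}$$

It is feasible, and an optimal vertex has at most $D$ fractional coordinates. Denote its value by $\operatorname{val}(r)$. Write $[x]_a$ for $x$ clipped to $[-a,a]$, and put

$$a=\frac{2}{\sqrt{\log u}}\le1,\qquad\omega(r)=\sup_{f\in\mathbb R^D}\sum_{i\in U}r_i\,[f^T\phi_i]_a .$$

The union bound in the next proof is a sample compression argument in the sense of [18].

*Lemma 3:* If the $r_i$ are independent standard Gaussians, then $\mathbb E\,\omega(r)\le Ca\sqrt{|U|D}$. Moreover, for every $x\ge0$,

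$$\mathbb P_0\big(\operatorname{val}(r)>\omega(r)+Cu(D\log n+x)\big)\le e^{-x}.$$

*Proof:* A class of functions bounded by one with pseudo-dimension at most $D$ has $L^2$ covering numbers at most $(2/s)^{CD}$ at each scale $s\in(0,1)$, under every probability measure [16]. The functions $i\mapsto[f^T\phi_i]_a/a$ form such a class, because composing a linear class with a nondecreasing map does not increase its pseudo-dimension. Dudley's entropy bound [17] gives

$$\mathbb E\,\omega\le Ca\sqrt{|U|}\int_0^1\sqrt{D\log(2/s)}\,ds\le Ca\sqrt{|U|D}.$$

For the second claim, we may assume that the $\phi_i$ span a space of dimension $D'\ge1$ and that no $r_i$ is zero. Write $f_i=f^T\phi_i$, with $f$ in this span. Linear programming duality gives

$$\operatorname{val}(r)=\max_f\sum_{i\in U}\min(r_if_i,1).$$

The hyperplanes $r_if_i=1$ cut the span into polyhedra that contain no lines, and the objective is affine on each of them. The maximum is therefore attained at a vertex $f^J$. Here $J$ is a set of $D'$ indices with linearly independent $\phi_i$, and $f^J$ solves $r_if_i=1$ for $i\in J$. There are at most $n^D$ such sets, and $f^J$ depends only on $r_J$.

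Fix $J$, condition on $r_J$, and put $f=f^J$ and

$$Z_i=\min(r_if_i,1)-r_i[f_i]_a.$$

For $i\in J$ we have $Z_i\le1$. The other $Z_i$ are conditionally independent. If $|f_i|\le a$, then $Z_i\le0$. If $i\notin J$ and $f_i>a$, then

$$Z_i\le Z_i':=[r_if_i]_1-ar_i-\mathbf 1\{r_i\le-2/a\}.$$

By symmetry, $\mathbb EZ_i'=-\mathbb P_0(r_i\le-\sqrt{\log u})\le-1/u$. Also $|Z_i'|\le2+|r_i|$. The inequality $e^y\le1+y+y^2e^{|y|}$ now gives

$$\mathbb Ee^{\theta Z_i}\le1-\theta/u+C_0\theta^2\qquad(0\le\theta\le1),$$

with an absolute constant $C_0\ge1$. The case $f_i<-a$ is symmetric.

Thus $\mathbb Ee^{\theta Z_i}\le1$ for all $i\notin J$ when $\theta=1/(C_0u)$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$,

$$\sum_{i\in U}Z_i\le D+C_0u(D\log n+x)\quad\text{for every }J.$$

Since $\sum_i\min(r_if_i,1)\le\omega(r)+\sum_iZ_i$, the claim follows. ■

### B. Reserve Measurements

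Rounding a fractional coordinate of (6) can change the sum in Lemma 1 by much more than $\epsilon$. We correct it with a small *reserve* of measurements from the same cell.

In this subsection, the vectors $\phi_i\in\mathbb R^k$ satisfy $\|\phi_i\|\le1$. For an index set $W$, put

$$M_W=\lambda I+\sum_{i\in W}\phi_i\phi_i^T,\qquad\|v\|_W^2=v^TM_W^{-1}v.$$

A reserve must make this norm small both on its own members and on the vectors it will correct. We construct one by repeating the exchange method for D-optimal design [19], [20].

*Lemma 4:* Let $w\ge2k(k+1)$ be an integer, let $h=\lceil k\log(1+w/\lambda)\rceil+1$, and let $|U|\ge hw$. There are sets $W\subseteq R\subseteq U$, with $|W|=w$ and $|R|=hw$, such that

$$\|\phi_i\|_W^2\le200k/w\qquad\text{for all }i\in W\cup(U\setminus R).$$

*Proof:* Choose disjoint sets $W_1,\dots,W_h$ of size $w$ in turn. Choose $W_j$ so that no exchange of one member for a still unused index increases $\det M_{W_j}$ by a factor greater than $1+1/w$. Let $R$ be their union, and write $M_j=M_{W_j}$.

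All the numbers $\log\det M_j$ lie in an interval of length $h-1$. Hence some $j<h$ satisfies $\log\det M_{j+1}\ge\log\det M_j-1$.

Let $\ell=\min_{i\in W_j}\|\phi_i\|_{W_j}^2$, so that $\ell\le k/w$. Take $i\notin W_1\cup\dots\cup W_j$, and put $\ell'=\|\phi_i\|_{W_j}^2$. Exchanging the minimizer for $i$ multiplies the determinant by at least $(1-\ell)(1+\ell')$. Therefore

$$\ell'\le\frac{\ell+1/w}{1-\ell}\le\ell+\frac2w\le\frac{3k}w. \tag{7}$$

Summing over $i\in W_{j+1}$ gives

$$\operatorname{tr}(M_j^{-1}M_{j+1})\le\lambda\operatorname{tr}M_j^{-1}+w\ell+2\le k+2.$$

The eigenvalues $\mu$ of $M_j^{-1}M_{j+1}$ thus satisfy $\sum(\mu-1-\log\mu)\le3$. Each summand is nonnegative, so each $\mu\ge e^{-4}$. Hence $M_{j+1}^{-1}\preceq e^4M_j^{-1}$, and (7) proves the claim for $W=W_{j+1}$. ■

The next lemma adapts the second moment method for random subset sums [12]–[14] to vectors with fixed directions and random scalar coefficients.

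*Lemma 5:* Let $|W|=w$, and suppose that

$$\|\phi_i\|_W^2\le\eta:=\frac{10^{-7}}{k^2\log(1+w/\lambda)}\qquad\text{for all }i\in W.$$

Let $v$ be fixed with $\|v\|_W\le1/10$, and let $r_i$, $i\in W$, be independent standard Gaussians. With probability at least $1/2$, some $T\subseteq W$ satisfies

$$\Big\|\sum_{i\in T}r_i\phi_i-v\Big\|\le10\sqrt{k\lambda}. \tag{8}$$

*Proof:* Write $r_i=s_i^0\rho_i$, where $s^0$ is a uniform sign vector and $\rho$ is an independent standard Gaussian vector. For a sign vector $s$, put $Z(s)=\sum_is_i\rho_i\phi_i$. Let $\xi\sim\mathcal N(0,I_k)$ be independent of these. Let $\nu_\rho$ be the conditional law of $Z(s^0)+\sqrt\lambda\,\xi$ given $\rho$, and let $\Gamma=\mathcal N(0,M_W)$. We first show that $\nu_\rho$ is usually close to $\Gamma$.

Put $\psi_i=M_W^{-1/2}\phi_i$. For sign vectors $s,s'$, put $A=\sum_is_is_i'\psi_i\psi_i^T$. With an independent copy $\xi'$ of $\xi$, the vectors

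$$M_W^{-1/2}\big(Z(s)+\sqrt\lambda\,\xi\big),\qquad M_W^{-1/2}\big(Z(s')+\sqrt\lambda\,\xi'\big)$$

are standard Gaussian with cross covariance $A$, and $\|A\|<1$. Evaluate their joint density on the diagonal, divide by the standard Gaussian density, and integrate. An eigenvalue $\mu$ of $A$ contributes the factor

$$\int_{\mathbb R}\frac{\exp\big(-x^2/(1+\mu)+x^2/2\big)}{\sqrt{2\pi(1-\mu^2)}}\,dx=\frac1{1-\mu}.$$

Averaging over independent uniform $s,s'$ gives

$$1+\mathbb E\,\chi^2(\nu_\rho\,\|\,\Gamma)=\mathbb E\det(I-A)^{-1}. \tag{9}$$

For vectors $v_i$ in a Hilbert space and uniform signs $s_i$, one has $\mathbb P(\|\sum s_iv_i\|\ge x)\le2\exp(-x^2/(2\sum\|v_i\|^2))$ [21]. Here $\sum_i\|\psi_i\|^4\le k\eta$. Take $x=1/400$. Then $|\operatorname{tr}A|$ and the Frobenius norm of $A$ are both at most $x$, except with probability at most

$$4e^{-x^2/(2k\eta)}\le4(1+w/\lambda)^{-11k}.$$

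When both are at most $x$, we have $\det(I-A)^{-1}\le e^{x+x^2}$. In all cases $I-A\succeq\lambda M_W^{-1}$, so $\det(I-A)^{-1}\le(1+w/\lambda)^k$. By (9),

$$\mathbb E\chi^2\le e^{x+x^2}-1+4\cdot2^{-10}<0.01.$$

Since $d_{TV}\le\frac12\sqrt{\chi^2}$, it follows that $\mathbb E\,d_{TV}(\nu_\rho,\Gamma)\le0.05$.

Let $O_\rho$ be the union of the closed balls of radius $10\sqrt{k\lambda}$ around the points $Z(s)$. Markov's inequality gives $\mathbb P(\|\xi\|>10\sqrt k)\le0.01$, so $\nu_\rho(O_\rho)\ge0.99$. Translating $\Gamma$ by $2v$ changes it by at most $\|v\|_W\le0.1$ in total variation. Therefore

$$\mathbb E\,\nu_\rho(O_\rho+2v)\ge0.99-0.1-2(0.05)=0.79.$$

With probability at least $0.78$, we thus have both $Z(s^0)+\sqrt\lambda\,\xi-2v\in O_\rho$ and $\|\xi\|\le10\sqrt k$. Then $\|Z(s^0)-Z(s)-2v\|\le20\sqrt{k\lambda}$ for some $s$. The set $T=\{i:s_i\ne s_i^0\}$ satisfies (8). ■

### C. The Selection Algorithm

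Fix

$$w=\lceil10^{11}k^3L\rceil,\qquad b=\lceil8(\gamma+4L)\rceil+4D,$$

and let $h$ be as in Lemma 4. For large $n$ we have $\log(1+w/\lambda)\le7L$. Hence $h\le8kL$ and $200k/w\le\eta$. We identify the ranges of $\Pi_Q$ and $\Pi_E$ isometrically with subspaces of $\mathbb R^D$ and $\mathbb R^k$. All ties are broken lexicographically.

---

**Algorithm 1** Measurement Selection Using Residuals

1. In each cell $E$ with at least $bhw$ measurements, apply Lemma 4 to the vectors $\Pi_EK_i$ a total of $b$ times, setting aside the set $R$ after each application. This gives $b$ disjoint reserves. In every other cell, set aside all measurements. Call the remaining measurements *free*.
2. In each cube $Q$, find an optimal vertex of (6) for the free measurements, with $\phi_i=\Pi_QK_i$. Discard those with $t_i=0$.
3. For each $i$ with $0<t_i<1$, let $E$ be its cell and put $v=(1-t_i)r_i\Pi_EK_i$. Try the untried reserves of $E$ in order until one contains a subset $T_i$ satisfying (8). Discard $T_i$. If the reserves run out, declare failure.
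4. Return the set $S$ of all measurements that were not discarded.

---

*Theorem 1:* Consider the model of Section II-A with arbitrary locations in at most $V$ cubes. Assume (2), let $n$ be sufficiently large, and let $0<\delta<1$. With probability at least $1-\delta-1/n$, Algorithm 1 returns a set $S$ such that

$$|S|\le C\sqrt{\frac{n\,(N+\log(1/\delta))}{\log n}}\qquad\text{and}\qquad\sup_{X_*\in\mathbb R^d}|\hat z(X_*)-\hat z_S(X_*)|\le\|\hat z-\hat z_S\|_{\mathcal H}<\epsilon.$$

In particular, $\delta=e^{-N}$ gives $|S|\le C\sqrt{nN/\log n}$.

*Proof:* Step 1 uses only the locations, so the reserves and the free indices are deterministic. By (3),

$$\max_i|r_i|\le3\sqrt L \tag{10}$$

except with probability at most $2ne^{-4L}$.

*Size.* Step 1 sets aside at most $bhw\le CDk^4L^3\le CL^{5d+3}\le Cu$ measurements per cell, and hence at most $CVu^2$ in total.

Let $\operatorname{val}_Q$ and $\omega_Q$ be the quantities of Lemma 3 for the free measurements in $Q$. At most $\operatorname{val}_Q+D$ of these measurements are kept. Apply Lemma 3 with $x=\gamma+4L$, and then Lemma 2. Except with probability at most $ne^{-4L}$, every occupied cube satisfies

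$$\operatorname{val}_Q+D\le\omega_Q+CuDL\le\omega_Q+Cu^2.$$

The function $\Omega(r)=\sum_Q\omega_Q(r)$ is convex and $a\sqrt n$-Lipschitz. Since $\operatorname{Cov}(r)\preceq I$, a standard Gaussian vector has the law of $r$ plus an independent centered vector. Let $n_Q$ be the number of measurements in $Q$. Jensen's inequality and Lemma 3 give

$$\mathbb E\,\Omega(r)\le Ca\sum_Q\sqrt{n_QD}\le Ca\sqrt{nVD}.$$

By Gaussian concentration [17], $\Omega\le\mathbb E\Omega+a\sqrt{2n\log(1/\delta)}$ except with probability $\delta$. Finally, $a\le C/\sqrt{\log n}$ and $VD\le CN$, while (2) gives

$$Vu^2\le\sqrt{nV}\,n^{-\vartheta/10}\le\sqrt{nN/\log n}.$$

This proves the size bound.

*Success of Step 3.* Fix a cell that has reserves, and work under $\mathbb P_0$ in its cube. Condition on the free residuals of the cube, and suppose that they are at most $3\sqrt L$ in absolute value. This fixes at most $D$ targets $v$ in the cell. By Lemma 4, every target and every reserve $W$ of the cell satisfy

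$$\|v\|_W^2\le9L\cdot200k/w\le1/100.$$

The reserves are disjoint, and each is tried at most once. By Lemma 5, each trial therefore succeeds with probability at least $1/2$, conditionally on the earlier trials. Since $b\ge4D$, Hoeffding's inequality bounds the probability of running out by

$$\mathbb P\big(\operatorname{Bin}(b,1/2)<D\big)\le e^{-b/8}\le e^{-\gamma-4L}.$$

Apply Lemma 2 and sum over the at most $n$ occupied cells. The probability that (10) holds and Step 3 fails is at most $ne^{-4L}$.

*Error.* Suppose that (10) holds and Step 3 succeeds. The discarded set $T$ satisfies

$$\sum_{l\in T}r_lK_l=\sum_{i\text{ free}}(1-t_i)r_iK_i+\sum_{i:\,0<t_i<1}\Big(\sum_{l\in T_i}r_lK_l-(1-t_i)r_iK_i\Big).$$

By (5) and (6), the first sum has norm at most $3n\sqrt{L\lambda}$. By (5) and (8), each bracket has norm at most $10\sqrt{k\lambda}+3(|T_i|+1)\sqrt{L\lambda}$. The sets $T_i\cup\{i\}$ are disjoint, so

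$$\Big\|\sum_{l\in T}r_lK_l\Big\|_{\mathcal H}\le n\sqrt\lambda\,(6\sqrt L+10\sqrt k)\le e^{-2L}(6\sqrt L+10L^{d/2})<\sigma\epsilon.$$

Lemma 1 gives the error bound. The exceptional probabilities add up to at most $\delta+4ne^{-4L}\le\delta+1/n$. ■

If $\epsilon\ge n^{-A}$ for a fixed $A$, then $k$ is bounded and $w=O(\log n)$. Each set $W_j$ in Lemma 4 is reached after at most $2wh$ improving exchanges, and each trial in Step 3 examines $2^w=n^{O(1)}$ subsets. Algorithm 1 then consists of at most $V$ linear programs and polynomially many further operations on real numbers. The exponent is very large, and we make no claim of practical efficiency.

## IV. Lower Bounds

### A. Selection Using Values and Locations

The coefficients in (1) cannot be large on average, because the measured values are not large. We show that, for suitable locations, every good approximation of $\hat z$ needs coefficients with a large total.

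*Theorem 2:* Assume (2) and $\epsilon\le n^{-\vartheta}$, and let $n$ be sufficiently large. There are $n$ locations in $V$ cubes such that, with probability at least $1-e^{-cN}-1/n$, every $S$ with $\|\hat z-\hat z_S\|_\infty\le\epsilon$ satisfies

$$|S|\ge c\sqrt{nN/\log n}.$$

*Proof:* We use one interpolation fact twice. For the nodes $0,1/j,\dots,(j-1)/j$, the absolute values of the coefficients of the $l$th Lagrange basis polynomial add up to at most

$$\frac{2^{j-1}j^{j-1}}{l!\,(j-1-l)!}\le(4e)^j. \tag{11}$$

*Locations.* Put

$$\Lambda=\log(n/V)+\tfrac12\log(1/\epsilon),\quad j=\lfloor\Lambda/\log\Lambda\rfloor,\quad J=Vj^d,\quad M=\lfloor n/J\rfloor.$$

Since $\log(1/\epsilon)\ge\vartheta L/2$, we have $\vartheta L/4\le\Lambda\le L$. Hence $cN\le J\le CN$. By (2), $M\ge1$ and $\log M=\log(n/V)-O(\log\Lambda)$.

Take $V$ integer translates of the grid $\{0,1/j,\dots,(j-1)/j\}^d$, and make at least $M$ of the $n$ measurements at each of the resulting $J$ sites. Place the copies so far apart that the kernel is at most $\epsilon/n^2$ between a site of one copy and any point within distance $\sqrt{dp}$ of the lower corner of another. Here $p$ is as in Section II-B.

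Let $G'$ be the $J\times J$ kernel matrix of the sites, and let $G$ be its block diagonal part, with one block per copy. Then $\|G'-G\|\le1/M$.

*Eigenvalues.* The kernel matrix of the one-dimensional nodes $x_l=l/j$ is $\sum_{i\ge0}v_iv_i^T/i!$, where $v_i=(e^{-x_l^2/2}x_l^i)_l$. Let $\tau_0\ge\dots\ge\tau_{j-1}$ be its eigenvalues.

Removing the first $i$ terms and taking the trace gives $\tau_i\le ej/i!$. By (11), the matrix $[v_0,\dots,v_{j-1}]$ has least singular value at least $e^{-Cj}$. Keeping only the first $i+1$ terms thus gives $\tau_i\ge e^{-Cj}/i!$. Since $j^ie^{-j}\le i!\le j^i$, we obtain $-\log\tau_i=i\log j+O(j)$.

Each block of $G$ is the $d$th tensor power of this matrix. Its eigenvalues $\tau_\kappa$, $\kappa\in\{0,\dots,j-1\}^d$, satisfy

$$-\log\tau_\kappa=(|\kappa|/j+o(1))\Lambda$$

uniformly in $\kappa$. Also $\log M\le(1-\vartheta/4)\Lambda$ and $\log(M/\sqrt\epsilon)=(1-o(1))\Lambda$. Hence $\tau_\kappa\in[\sqrt\epsilon/M,\,1/M]$ whenever $1-\vartheta/5\le|\kappa|/j\le1-\vartheta/10$.

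There are at least $cj^d$ such $\kappa$. The spectral projection $P$ of $G$ for the interval $[\sqrt\epsilon/M,1/M]$ therefore has rank $q\ge cJ$.

*Coefficients.* Let $\beta,\beta^S\in\mathbb R^J$ be the sums of the coefficients $\alpha,\alpha^S$ at each site. Let $M_l\ge M$ be the number of measurements at site $l$. Averaging the equations $(\Sigma+\sigma^2I)\alpha=Y$ over each site shows that $\beta$ is centered Gaussian with covariance

$$\big(G'+\sigma^2\operatorname{diag}(1/M_l)\big)^{-1}\succeq\big(G+(1+\sigma^2)M^{-1}I\big)^{-1}.$$

Thus the density of $P\beta$ on the range of $P$ is at most $(C/\sqrt M)^q$.

Except with probability $1/n$, we have $\max_i|y_i|\le C\sqrt{\log n}$. On this event, every $S$ satisfies

$$\|\beta^S\|_1\le\sqrt{|S|}\,\|Y_S\|/\sigma^2\le C|S|\sqrt{\log n}. \tag{12}$$

*Consequence of a small error.* Assume (12), suppose that $\|\hat z-\hat z_S\|_\infty\le\epsilon$, and put $\Delta=\beta-\beta^S$. Then $\|\Delta\|_1\le n^2$.

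Consider one copy of the grid, translated to $Q=[0,1)^d$, and let $g$ be its contribution to $\hat z-\hat z_S$. By the separation of the copies, $|g|\le2\epsilon$ on $[0,\sqrt p]^d$. By (5), $\|g-\Pi_Qg\|_{\mathcal H}\le n^2\sqrt\lambda\le\epsilon$. Write $\Pi_Qg=\sum_{|\kappa|<p}g_\kappa e_\kappa$. Substituting $X=\sqrt p\,x$ gives

$$\Big|\sum_{|\kappa|<p}g_\kappa\frac{p^{|\kappa|/2}}{\sqrt{\kappa!}}\,x^\kappa\Big|\le3\epsilon e^{dp/2}\qquad\text{for }x\in[0,1]^d.$$

Apply (11) with $p$ nodes in each coordinate, and use $\kappa!\le p^{|\kappa|}$. This gives $\sum_\kappa|g_\kappa|\le\epsilon e^{Cp}$. Since $p=o(\log(1/\epsilon))$, we get $\|g\|_{\mathcal H}^2\le\epsilon$.

Summing over the copies gives $\Delta^TG\Delta\le V\epsilon$. Therefore $\|P\Delta\|^2\le VM\sqrt\epsilon$, and so $\|P\Delta\|_1\le J\sqrt M\,\epsilon^{1/4}$.

Now suppose also that $|S|\le c_1\sqrt{nN/\log n}$, for a constant $c_1$ chosen below. Since $P\beta=P(\beta^S+P\Delta)$, (12) shows that $P\beta$ lies in the deterministic set

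$$\mathcal B=\{Px:\|x\|_1\le\varrho\},\qquad\varrho=(Cc_1+\epsilon^{1/4})J\sqrt M.$$

*Volume.* Every point of $\mathcal B$ has a preimage of minimal $\ell^1$ norm with at most $q$ nonzero entries, namely a basic optimal solution. Hence $\mathcal B$ is covered by the projections of at most $2^J$ coordinate $\ell^1$ balls of dimension $q$. Each projection has volume at most $(2\varrho)^q/q!$. Using $q!\ge(q/e)^q$ and $q\ge cJ$, we obtain

$$\mathbb P(P\beta\in\mathcal B)\le2^J\frac{(2\varrho)^q}{q!}\Big(\frac C{\sqrt M}\Big)^q\le2^J\big(C(c_1+\epsilon^{1/4})\big)^q.$$

This is at most $2^{-J}$ when $c_1$ is small and $n$ is large. Since $J\ge cN$, the theorem follows. ■

### B. Selection Using Locations Only

The last result holds for every set of locations and does not require (2).

*Theorem 3:* Let $S$ be chosen without reference to $Y$, and suppose that it omits $m\ge1$ measurements from some cube. Then

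$$\mathbb P\big(\|\hat z-\hat z_S\|_\infty\le\epsilon\big)\le C\epsilon n/\sqrt m.$$

*Proof:* Let $g$ be the average of $z$ over the $m$ omitted locations, and let $X_0$ be a point of their cube. For any vector $v$ indexed by $S$, the Cauchy–Schwarz inequality gives

$$e^{-d/2}\le\operatorname{Cov}(g,z(X_0))\le\operatorname{sd}\Big(g-\sum_{i\in S}v_iz(X_i)\Big)+\sqrt n\,\|v\|\le\sqrt{1+n/\sigma^2}\,\operatorname{sd}(g-v^TY_S).$$

Hence $s^2:=\operatorname{var}(g\mid Y_S)\ge c/n$.

The average of the omitted measurements equals $g$ plus independent noise of variance $\sigma^2/m$. The centered Gaussian variable $\mathbb E(g\mid Y)-\mathbb E(g\mid Y_S)$ therefore has variance

$$s^2-\operatorname{var}(g\mid Y)\ge\frac{s^4}{s^2+\sigma^2/m}\ge\frac{cm}{n^2}.$$

This variable is an average of values of $\hat z-\hat z_S$, so its absolute value is at most $\|\hat z-\hat z_S\|_\infty$. Bounding its density proves the claim. ■

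Thus, to succeed with probability bounded away from zero, such a rule must keep every measurement when $\epsilon=o(1/n)$. In a fixed bounded region, it must keep $n-o(n)$ measurements already when $\epsilon=o(n^{-1/2})$.

## V. Conclusions

For the radial basis kernel with fixed dimension and noise level, under (2) and for $\epsilon\le n^{-\vartheta}$, the worst-case number of raw measurements needed to reproduce the predicted mean everywhere within $\epsilon$, with high probability, is

$$\Theta\left(\sqrt{\frac{nV}{\log n}}\left(\frac{\log(n/\epsilon)}{\log\log(n/\epsilon)}\right)^{d/2}\right).$$

The upper bound holds for all locations satisfying (2) and needs neither weak correlation nor distance from the prediction point. It relies on cancellation among the discarded residuals, so the selection must see the measured values.

Like [1, Theorem 2], the guarantee concerns the predicted mean only. The variance formula evaluated on the subset is an upper bound on the full predicted variance, and need not be close to it. The selection is made after all measurements have been collected, and its constants are large. A practical sequential method with the same subset size remains to be found.
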